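# An Arrhenius Law for Unbalanced Bridge Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Elysium learns a killed Schrödinger bridge with one regression, after computing the exact endpoint coupling. Its authors suggest that, when this coupling is too large to compute, it could be re-estimated by iterating their two projections. We find the exact exponential cost of that iteration for a class of problems on the real line, as the reference variance $\nu$ tends to zero. We assume that the final density exceeds the initial density on a single interval and that an equal-area equation has a solution. If the first round divides the exits incorrectly between the two tails, correcting them takes $\exp((H+o(1))/\nu)$ rounds, even with exact regression and infinite data. The exponent $H$ is the area between a monotone transport map and the diagonal. We prove matching upper and lower bounds for every intermediate stage of the correction. The hypotheses hold for the independent initialization between a Gaussian and a narrower, shifted Gaussian with any sufficiently small positive mass loss. With no mass loss, one round suffices in the same limit.

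## 1 Introduction

When two snapshots of a population have different masses, a reconstruction must decide which individuals left and how the others moved. The Schrödinger bridge (SB) of a killed Brownian motion makes both decisions by one entropy minimization (Chen et al., 2022; Pariset et al., 2023). Elysium (Wang et al., 2026) solves its endpoint problem with Sinkhorn iterations, and then fits a drift and an exit rate by regression.

The endpoint problem has quadratic cost in the number of cells, so large snapshots are subsampled. Wang et al. (2026, Appendix A.11) describe an alternative without analyzing it: start from some coupling, regress, simulate the fitted process to obtain a new coupling, and repeat. For equal masses this is iterative Markovian fitting (IMF). On the line, IMF is nearly exact after one round at small noise.

We show that mass loss can raise this single round to exponentially many, and we compute the exponent (Theorem 4). Consider, for example,

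$$\mu_0=\mathcal N(0,1),\qquad \mu_1=(1-g)\,\mathcal N(m,\sigma^2),\qquad m>0,\quad 0<\sigma<1.$$

For small $g>0$, the bridge takes almost all exits from the left tail. The iteration, started from the independent coupling, keeps a fixed fraction of them on the right for

$$(1/g)^{(1-\sigma+o(1))/\nu}$$

rounds, where first $\nu\to0$ and then $g\to0$ (Corollary 5). Every iterate matches both snapshots, the total-mass curve and the law of exit times exactly, so these diagnostics do not reveal the error.

The reason is that each round moves exits against the flow of survivors. Exits collect at local extrema of a transport potential, and they pass from one extremum to another only by a large deviation. The main difficulty is that the iterates generate this potential themselves. It must therefore be controlled through exponentially many nonlinear updates.

## 2 Related work

**Killed bridges.** Chen et al. (2022) formulated the problem, and Pariset et al. (2023) gave a neural proportional-fitting solver. We use the bridge components and regression targets of Wang et al. (2026, Theorems 3 and 5). At zero noise the problem becomes partial optimal transport (Caffarelli and McCann, 2010). We know of no earlier iteration bounds for Markovian fitting with killing.

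**Iterative Markovian fitting.** IMF is due to Peluchetti (2023) and Shi et al. (2023). Gentiloni Silveri et al. (2025) prove geometric convergence for strongly or weakly log-concave marginals over long time horizons. Sokolov and Korotin (2025) prove it on finite spaces in discrete time.

The closest negative result is due to Hertrich et al. (2025). They construct non-optimal fixed points of rectified flow in the plane, and suggest that bridge matching therefore becomes arbitrarily slow as the noise vanishes. They also show that on the line every rectifiable coupling becomes optimal in one step. Our obstruction occurs on the line, with positive densities and the standard initialization, and its exponent is determined exactly.

**Metastability.** Barrier-crossing times for a fixed small-noise diffusion are classical (Freidlin and Wentzell, 2012), and we borrow the exponential test functions of that theory. We also use the path-switching argument of Karlin and McGregor (1959) and the forward–backward martingale decomposition of Lyons and Zheng (1988). Our auxiliary chain adds noise and then removes it, like the proximal sampler of Lee et al. (2021).

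## 3 From one projection to an iteration

### 3.1 The killed bridge and its Markovian projection

Let $\mu_0,\mu_1$ be measures on $\mathbb R$ with masses $1$ and $1-g$. Throughout, they have finite second moments and bounded, continuous, positive densities $f_0,f_1$. Their distribution functions are $F_0,F_1$. The reference is Brownian motion with variance $\nu$, killed at a fixed rate $\kappa>0$.

A *coupling* $\pi$ is a law of $(X_0,Y)$ with marginals $\mu_0$ and $\mu_1+g\delta_\dagger$. The product coupling is $\pi^{\rm ind}$. The path law $P^\pi$ is built as follows.

- A survivor, with $Y\in\mathbb R$, follows a Brownian bridge from $X_0$ to $Y$.
- An exiting particle, with $Y=\dagger$, follows Brownian motion until an independent time $\tau$ with density $\kappa e^{-\kappa t}/(1-e^{-\kappa})$ on $(0,1)$.

Put $D=X_0-Y$ for survivors and $D=0$ for exits. The unbalanced SB is $P^*=P^{\pi^*}$, where $\pi^*$ minimizes

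$$\mathbb E_\pi D^2/(2\nu)+\mathrm{KL}(\pi\Vert\pi^{\rm ind}).$$

Write $\langle\cdot\rangle$ for expectation under $P^\pi$ given that the particle is active at $z$ at time $t$. The optima of the Elysium regression are

$$b(t,z)=\Big\langle \frac{Y-z}{1-t}\,1_{\rm surv}\Big\rangle,\qquad h(t,z)=\frac{\kappa\,\langle 1_{\rm exit}\rangle}{1-e^{-\kappa(1-t)}}.$$

The *Markovian projection* $M^\pi$ is the diffusion with drift $b$, variance $\nu$ and exit rate $h$, started from $\mu_0$.

**Definition 1 (Unbalanced bridge matching).** Given $\pi^n$, let $P^n=P^{\pi^n}$ and $M^n=M^{\pi^n}$, and let $\pi^{n+1}$ be the endpoint law of $M^n$. The *exit measure* is $e_n=\pi^n(\cdot\times\{\dagger\})$, with distribution function $E_n$. We write $E^*$ for the corresponding function of $\pi^*$.

The bridge $P^*$ is Markov, so $\pi^*$ is a fixed point. Fitting the time reversal of $M^n$ gives the same path law, so the definition also covers exact forward–backward alternation.

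A measure $\pi$ on $\mathbb R^2$ is *totally positive* if

$$\pi(A\times B)\,\pi(A'\times B')\ge\pi(A\times B')\,\pi(A'\times B)$$

for all intervals $A<A'$ and $B<B'$. An initialization, which may depend on $\nu$, is *admissible* if its survivor part is totally positive and $\mathrm{KL}(\pi^0\Vert\pi^*)=O(1/\nu)$.

The product coupling is admissible, since the projection inequality of Csiszár (1975) gives $\mathrm{KL}(\pi^{\rm ind}\Vert\pi^*)\le \mathbb E_{\pi^{\rm ind}}D^2/(2\nu)$. Any initialization that satisfies the entropy bound becomes admissible after one round (Appendices A.2–A.3).

### 3.2 What each round achieves

**Proposition 2 (Entropy dissipation).** With $A_n=\mathrm{KL}(P^n\Vert M^n)$,

$$A_n+\mathrm{KL}(\pi^{n+1}\Vert\pi^*)\le \mathrm{KL}(\pi^n\Vert\pi^*).$$

This is the killed counterpart of the Pythagorean relation of Shi et al. (2023).

**Proposition 3 (One round orders the survivors).** There are $C,\gamma>0$, depending only on the snapshots, such that for every admissible start, all $n\ge1$ and all $\delta>0$,

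$$\pi^n\big(Y\ne\dagger,\ |F_1(Y)-F_0(X_0)+E_n(X_0)|>\delta\big)\le Ce^{-\gamma\delta^2/\nu}.\tag{1}$$

If $g=0$, then $E_n=0$, and both $\pi^1$ and $\pi^*$ converge to the monotone coupling as $\nu\to0$. If $g>0$, the iteration must still find the exit measure.

## 4 The number of rounds needed to correct the exits

### 4.1 Splits and barriers

From now on $g>0$, and the population grows in one region and shrinks elsewhere:

**(A1)** There are $\alpha<\beta$ with $f_1>f_0$ on $(\alpha,\beta)$ and $f_1<f_0$ outside $[\alpha,\beta]$.

Put $G=F_1-F_0$ and

$$\Lambda=\{\lambda\in(0,g):G(\alpha)<-\lambda<G(\beta)\}.$$

This is a nonempty open interval. For $\lambda\in\Lambda$, the function $G+\lambda$ has exactly three zeros, $l_\lambda<\alpha<c_\lambda<\beta<r_\lambda$.

Let $E^\lambda$ equal $\lambda$ on $[l_\lambda,r_\lambda]$ and $-G$ elsewhere. It describes exits of mass $\lambda$ in the left tail and $g-\lambda$ in the right tail. Between the tails, the survivors follow the monotone map

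$$T_\lambda(x)=F_1^{-1}(F_0(x)-\lambda).$$

This map fixes the three zeros and moves the points between them toward $c_\lambda$. Its graph and the diagonal enclose two lobes, with areas

$$H_-(\lambda)=\int_{l_\lambda}^{c_\lambda}(T_\lambda(x)-x)\,dx,\qquad H_+(\lambda)=\int_{c_\lambda}^{r_\lambda}(x-T_\lambda(x))\,dx.$$

Both are continuous in $\lambda$. The area $H_+$ is strictly increasing and $H_-$ is strictly decreasing. We assume that they cross:

**(A2)** $H_+(\lambda^*)=H_-(\lambda^*)=:H^*$ for some $\lambda^*\in\Lambda$.

### 4.2 The Arrhenius law

Define the hitting times

$$N(\lambda)=\min\{n\ge1:E_n(c_\lambda)\ge\lambda\},\qquad N_\varepsilon=\min\{n\ge1:\|E_n-E^*\|_\infty\le\varepsilon\}.$$

**Theorem 4 (Exact exponent of the iteration count).** Assume (A1), (A2) and an admissible start. All limits are as $\nu\to0$.

1. If $\lambda\in\Lambda$, $\lambda<\lambda^*$ and $\limsup E_1(c_\lambda)<\lambda$, then
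$$\lim\ \nu\log N(\lambda)=H_+(\lambda).$$
2. $E^*\to E^{\lambda^*}$ uniformly, and $\limsup\nu\log N_\varepsilon\le H^*$ for every $\varepsilon>0$.
3. If $\limsup E_1(c_{\lambda^*})<\lambda^*$, then $\liminf\nu\log N_\varepsilon\ge H_+(\lambda^*-\varepsilon)$ for all small $\varepsilon>0$. This bound tends to $H^*$ as $\varepsilon\to0$.

Reflection gives the same statements with $H_-$ when the first round puts too many exits on the left. Time reversal gives them for entries on a growing interval.

The proof follows one exit through the iteration. A round adds Brownian noise to its starting point and then traces the result backward along the fitted process. The exit thus drifts upstream, much like a Langevin diffusion at temperature $\nu$ in a potential with derivative $T_\lambda(x)-x$. To leave the right tail it must climb a barrier of height $H_+(\lambda)$. Each transfer raises $\lambda$, and with it the barrier for the next transfer.

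### 4.3 Gaussian snapshots

Let $\Phi$ be the standard normal distribution function.

**Corollary 5.** Let $\mu_0=\mathcal N(0,1)$ and $\mu_1=(1-g)\mathcal N(m,\sigma^2)$ with $m>0$ and $0<\sigma<1$, and start from $\pi^{\rm ind}$. Put $x_*=m/(1-\sigma)$ and fix $p\in(\Phi(x_*),1)$. For all sufficiently small $g>0$, every hypothesis of Theorem 4 holds, with $\lambda=pg$ in part 1. As $g\to0$,

$$\lambda^*/g\to1,\qquad H_+(pg)\sim H^*\sim(1-\sigma)\log(1/g).$$

When $m$ is small, $p$ can be close to $1/2$. Nearly half of the exits then stay on the wrong side for exponentially many rounds.

## 5 Discussion

On these problems, repeating Elysium's regression is an exponentially slow substitute for its endpoint solve. The projections are exact, so more data or a larger network does not remove the obstruction.

**Limitations.** The exponent is proved in one dimension, for one growth interval, and asymptotically in $\nu$. We do not determine the prefactor, and the upper bounds concern first hitting times. The theorem does not cover schemes that include proportional-fitting steps (Pariset et al., 2023; Kholkin et al., 2024). Nor does it cover regression within a family of exact bridges, as in the balanced method of Gushchin et al. (2024).

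### AI use statement

This paper was written by an AI system. Its proofs have not been machine-checked.

### Reproducibility statement

All results are analytic and are proved in Appendix A. No experiments were run.

---

**Guide to the appendix.** Appendices A.1–A.3 treat a single round. Appendix A.4 shows that exits are swept out of regions where survivors flow, and Appendix A.5 identifies the backward drift in such regions. Appendices A.6 and A.7 prove the lower and upper bounds. Appendix A.8 treats Gaussians.

## A Proofs and technical details

### A.1 Notation and the Markovian projection

Constants $C,\gamma>0$ may change from line to line. They may depend on the snapshots, on $\kappa$, and on fixed intervals and tolerances, but never on $n$ or $\nu$. From Appendix A.4 on, $\nu$ is sufficiently small. We write $X_\tau$ for the position just before exit, and set $\tau=\infty$ for survivors.

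Under $P^\pi$, an active particle is at

$$X_t=L_t+\zeta_t,\qquad L_t=X_0-tD.$$

Given the endpoints, $\zeta_t$ is centered Gaussian, with variance $\nu t(1-t)$ for survivors and $\nu t$ for exits. The active density $\rho_t$ is positive and solves

$$\partial_t\rho=-\partial_z(b\rho)+\tfrac\nu2\partial_z^2\rho-h\rho.$$

The coefficients are locally Lipschitz on $(0,1)\times\mathbb R$. Differentiating the Gaussian mixture gives

$$b=-\langle D\rangle-\frac{\langle\zeta_t1_{\rm surv}\rangle}{1-t},\qquad \bar b:=-b+\nu\,\partial_z\log\rho=\langle D\rangle-\frac{\langle\zeta_t\rangle}{t}.\tag{2}$$

To construct $M^\pi$, start the killed diffusion from $\rho_s$ at a time $s>0$. Its density before explosion is at most $\rho_t$, by the maximum principle on bounded intervals. Since $\iint|b|\rho<\infty$, it does not explode. It loses mass at rate at most $\int h\rho$, so its density equals $\rho_t$. These laws are consistent as $s\downarrow0$, and the same integrability gives path limits at both ends.

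Thus $M^\pi$ and $P^\pi$ have the same active marginals and the same density $h\rho$ of $(\tau,X_\tau)$. Under $M^\pi$, given an exit at $(t,z)$, the past read backward is a diffusion with drift $\bar b$ and variance $\nu$. This is the usual time-reversal formula, in which the killing terms cancel.

By (2), equality of the marginals, and the inequalities of Minkowski and Jensen,

$$\Big\|\int_0^{\tau\wedge1}|b+\langle D\rangle|(t,X_t)\,dt\Big\|_{L^q(M^\pi)}\le C\int_0^1\sqrt{\frac{q\nu t}{1-t}}\,dt\le C\sqrt{q\nu}\qquad(q\ge1).\tag{3}$$

In particular, this integral exceeds $\delta$ with probability at most $Ce^{-\gamma\delta^2/\nu}$.

### A.2 Entropy dissipation (Proposition 2)

Given $X_0$, the law $P^n$ is a Markov killed diffusion. Call its pair of coefficients $a^0$. The pair $a=(b,h)$ is the conditional mean of $a^0$ given the active state. Let $a^*$ be the pair of $P^*$.

By Girsanov's formula, the relative entropy rate between killed diffusions is

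$$d\big((b,h),(b',h')\big)=\frac{(b-b')^2}{2\nu}+h\log\frac h{h'}-h+h'.$$

This is a Bregman divergence, so $\langle d(a^0,a^*)\rangle=\langle d(a^0,a)\rangle+d(a,a^*)$. For $I=[s,1-s]$, the chain rule and data processing now give

$$\mathrm{KL}(P^n\Vert P^*)\ge \mathrm{KL}(P^n_s\Vert P^*_s)+\int_I\!\int\langle d(a^0,a^*)\rangle\rho\,dz\,dt\ge\mathrm{KL}(P^n_I\Vert M^n_I)+\mathrm{KL}(M^n_I\Vert P^*_I).$$

Let $s\downarrow0$. The left side equals $\mathrm{KL}(\pi^n\Vert\pi^*)$, and $\mathrm{KL}(M^n\Vert P^*)\ge\mathrm{KL}(\pi^{n+1}\Vert\pi^*)$. ∎

### A.3 Conservation of quantiles (Proposition 3)

*Bounded densities.* Two independent surviving paths of $M^n$ that reverse their order must meet. Exchanging them after their first meeting shows that the survivor part of $\pi^{n+1}$ is totally positive.

Under a totally positive law, each coordinate is stochastically increasing in the other (Dümbgen and Mösching, 2023). Hence $Y$ can be realized as a function of $X_0$ and an independent variable, nondecreasing in $X_0$. The survivor density of $L_t=(1-t)X_0+tY$ is therefore at most $\|f_0\|_\infty/(1-t)$. By symmetry it is also at most $\|f_1\|_\infty/t$. For exits, $L_t=X_0$. So $L_t$ has density at most $C$, and $\rho_t\le C$, in every round.

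*Forward and backward martingales.* In round $n$, put

$$F_t(z)=\int_{-\infty}^z\rho_t,\qquad K_t(z)=\int_{-\infty}^zh\rho_t.$$

Then $\partial_tF=-b\rho+\frac\nu2\partial_z\rho-K$. By Itô's formula, $F_t(X_t)$ has forward drift $\nu\partial_z\rho-K$ and backward drift $\nu\partial_z\rho+K$ under $M^n$. Both martingale parts have quadratic variation at most $C\nu$.

Subtracting the two formulas cancels $\partial_z\rho$. The exponential martingale inequality then gives

$$M^n\Big(\text{exit},\ \Big|F_\tau(X_\tau)+\int_0^\tau K_t(X_t)\,dt-F_0(X_0)\Big|>\delta\Big)\le Ce^{-\gamma\delta^2/\nu}.\tag{4}$$

The restriction of $M^n$ to survivors is a Doob transform without killing. Its density is at most $\rho_t$, and its endpoint distribution functions are $F_0-E_{n+1}$ and $F_1$. The same calculation with $K=0$ proves (1). ∎

### A.4 Exits are swept upstream

Define a Markov chain $(\xi_n)$ with $\xi_0\sim e_0/g$. Given $\xi_n$, draw an independent exit time $\tau_n$ and a standard normal $Z_n$. Run the backward diffusion of $M^n$ from $(\tau_n,\ \xi_n+\sqrt{\nu\tau_n}Z_n)$, and let $\xi_{n+1}$ be its position at time zero. By induction, this path has law $M^n(\cdot\mid\text{exit})$, and $\xi_{n+1}\sim e_{n+1}/g$.

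The net mass of survivors that cross $x$ to the left is

$$J_n(x)=G(x)+E_n(x).$$

Since $e_n\le\mu_0$, the functions $E_n$ and $J_n$ are uniformly Lipschitz. We use the scales

$$w=\lceil\nu^{-1/4}\rceil,\qquad \varepsilon_\nu=Ce^{-\gamma w},\qquad\omega_\nu=e^{-\nu^{-1/8}}.$$

Note that $\varepsilon_\nu=o(\omega_\nu)$, and that $\omega_\nu$ is smaller than every power of $\nu$.

**Lemma 6 (Sweeping).** Fix $x_1<x_2$ and $j>0$. Let $k\ge1$ and $0\le i\le2w$, and suppose $J_n\ge j$ on $[x_1,x_2]$ for $k\le n<k+i$. Then:

(a) $\Pr(\xi_k\ge x_2,\ \xi_{k+i}<x_1)\le\varepsilon_\nu$.

(b) If $i\ge w$, then $\Pr(\xi_k\ge x_1,\ \xi_{k+i}<x_2)\le\varepsilon_\nu$.

*Proof.* Put $I_q=[x_1-q\eta,x_2+q\eta]$, with $\eta$ so small that $J_n\ge j/2$ on $I_3$. Let $\delta=\nu^{1/3}$. Call a quantity *negligible* if it is at most $Ce^{-\gamma\nu^{-1/3}}$.

By (1), outside a negligible set, every survivor with $X_0\le z$ for some $z\in I_3$ satisfies

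$$F_1(Y)\le F_1(z)-J_n(z)+\delta<F_1(z).$$

Outside that set, therefore, $L_t\in I_3$ implies $D\ge0$. By the Gaussian tail of $\zeta_t$ and Cauchy–Schwarz,

$$\mathbb E_{M^n}\int_0^{\tau\wedge1}\langle D\rangle_-1_{\{X_t\in I_2\}}\,dt\le\mathbb E_{P^n}\int_0^{\tau\wedge1}D_-1_{\{X_t\in I_2\}}\,dt$$

is negligible. Combine this with (3) and the Brownian maximal inequality. Outside a negligible event, a path of $M^n$ cannot rise by more than $\delta$ while it stays in $I_2$.

Suppose $\xi_n\ge z$ with $z\in I_1$, and put $z'=z-2\delta$. Outside a negligible event, the exit position is at least $z-\delta$, so the whole path of round $n$ stays at or above $z'$. In particular $\xi_{n+1}\ge z'$. By (4), also

$$F_0(\xi_{n+1})\ge Q(\tau_n)-\delta,\qquad Q(t):=F_t(z')+\int_0^tK_s(z')\,ds=P^n(X_{t\wedge\tau}\le z').$$

Now $\mathbb E_{P^n}|X_{t\wedge\tau}-L_1|\le C(1-t+\sqrt\nu)$, and $L_1$ has the Lipschitz distribution function $F_1+E_n=F_0+J_n$. So there is a fixed $t_1<1$ with $Q(t)\ge F_0(z')+j/4$ for $t\ge t_1$.

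Consequently there is a fixed $\gamma_0>0$ such that, outside a negligible event, $\xi_n\ge x_1-\eta$ implies

$$\xi_{n+1}\ge\min(\xi_n,x_2+\eta)-2\delta+\gamma_01_{\{\tau_n\ge t_1\}}.$$

The losses over $2w$ rounds total $4w\delta=o(1)$, which proves (a). The times $\tau_n$ are i.i.d. Except with probability $Ce^{-\gamma w}$, more than $(x_2-x_1+2\eta)/\gamma_0$ of the first $w$ exceed $t_1$. This proves (b). ∎

**Lemma 7 (No overshoot).** Uniformly in $n\ge1$ and $x$,

$$J_{n+1}(x)\le J_n(x)_++o(1).$$

*Proof.* Fix $\delta>0$. Let $\psi$ be smooth and nondecreasing, equal to $0$ below $x-\delta$ and to $1$ above $x+\delta$. Itô's formula and (3) give

$$\begin{aligned}J_{n+1}(x)&\le\mathbb E_{M^n}[\psi(X_0)-\psi(X_1);\ \text{survival}]+C\delta\\&\le\mathbb E_{P^n}\int_0^1\psi'(L_t)D_+\,dt+C\delta+O_\delta(\sqrt\nu).\end{aligned}$$

In the second line we used equality of the active marginals, and then replaced $X_t$ by $L_t$.

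The last expectation is at most $\pi^n(X_0>x-\delta,\ Y<x+\delta)$. By (1), up to mass $o(1)$, these survivors satisfy

$$(F_0-E_n)(x-\delta)-\delta\le F_1(Y)\le F_1(x+\delta).$$

Their mass is thus at most $J_n(x)_++C\delta+o(1)$. Let $\nu\to0$ and then $\delta\to0$. ∎

### A.5 The backward drift where exits are rare

Fix $\lambda\ge0$ and an interval $[x_1,x_2]$ on which $0<F_0-\lambda<1-g$. There, $T_\lambda$ is $C^1$ with positive derivative. Let $I$ be a compact interval in the interior of $[x_1,x_2]\cap T_\lambda([x_1,x_2])$. For $z\in I$, define

$$v(t,z)=x-T_\lambda(x),\qquad\text{where }(1-t)x+tT_\lambda(x)=z.$$

**Lemma 8.** For each $\varepsilon>0$ there are $\eta,C>0$ with the following property. If $n\ge1$, $|E_n(x_1)-\lambda|\le\eta$ and $e_n([x_1,x_2])\le\omega_\nu$, then the backward drift of $M^n$ satisfies

$$|\bar b(t,z)-v(t,z)|\le\varepsilon+C\sqrt{\frac{\nu}{t(1-t)}}\qquad(0<t<1,\ z\in I).$$

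*Proof.* Put $\lambda'=E_n(x_1)$. Choose $x$ and $y=T_{\lambda'}(x)$ with $(1-t)x+ty=z$. For small $\eta$, the point $x$ lies in a fixed compact subset of $(x_1,x_2)$, and $|x-y-v(t,z)|\le\varepsilon/2$. On $[x_1,x_2]$, the nondecreasing function $F_0-E_n$ is within $\omega_\nu$ of $F_0-\lambda'$. Write $s=t(1-t)$ and $a=\sqrt{\nu s}$.

*Lower bound on the density.* We claim that

$$\rho_t(z)\ge\gamma\nu^{Cs}.\tag{5}$$

Suppose first that $s\ge\nu^4$, so that $a\ge\nu^{5/2}$. Take the survivors with $X_0\in[x,x+a]$ if $t\le\frac12$, and those with $Y\in[y,y+a]$ otherwise. Their mass is at least $\gamma a$.

Apply (1) with $\delta=C\sqrt{\nu\log(1/\nu)}$, chosen so that the exceptional mass is at most $\nu^3$. For the remaining survivors, the other endpoint is within $C(a+\delta)$ of $y$ or $x$, respectively. Hence $|L_t-z|\le C(a+s\delta)$. Each has Gaussian density at least $\gamma a^{-1}\nu^{Cs}$ at $z$, which gives (5).

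Suppose now that $s<\nu^4$. Take all particles with $X_0\in[z,z+a]$ if $t\le\frac12$, and the survivors with $Y\in[z,z+a]$ otherwise. Their active mass is at least $\gamma a$, and their variances lie in $[a^2,2a^2]$. By Chebyshev's inequality, those with $s|D|>a$ have mass at most $Cs/\nu\le Ca\sqrt\nu$. The others have $|L_t-z|\le3a$. So $\rho_t(z)\ge\gamma$.

*The noise term in (2).* Let $\Sigma\le\nu t$ be the variance of a particle's component. Since $L_t$ has bounded density, $\rho_t(z)\langle e^{\zeta_t^2/(4\Sigma)}\rangle\le C$. Jensen's inequality and (5) give $\langle\zeta_t^2\rangle\le C\nu t\,(1+s\log(1/\nu))$. Therefore

$$\langle|\zeta_t|\rangle/t\le C\sqrt{\nu/t}+C\sqrt{\nu\log(1/\nu)}.$$

*The displacement term in (2).* Let $s\ge\nu^4$, and put $\delta=\nu^{1/3}$. Discard three sets of endpoint pairs:

- those with $|L_t-z|>\delta$, whose Gaussian density at $z$ is smaller than every power of $\nu$;
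- the remaining exits, whose mass is at most $\omega_\nu$;
- the exceptional survivors in (1).

All component densities are at most $\nu^{-5/2}$, and $D$ is bounded in $L^2$. By (5), the discarded sets contribute $o(1)$ to $\langle|D-(x-y)|\rangle$.

Every remaining pair has $|X_0-x|\le C\delta$. Otherwise (1) would force both endpoints more than $\delta$ to the same side of $x$ and $y$, contradicting $|L_t-z|\le\delta$. Then (1) also gives $|Y-y|\le C\delta$. Thus $\langle D\rangle=x-y+o(1)$.

If $s<\nu^4$, then $\langle D^2\rangle\le C/a$. Both $|\langle D\rangle|\le C(\nu s)^{-1/4}$ and $|v|$ are then at most $C\sqrt{\nu/s}$. Substituting these estimates into (2) proves the lemma. ∎

### A.6 The lower bound (Theorem 4, part 1)

**Lemma 9 (Trapping).** Let $\lambda\in\Lambda$ and $0<H<H_+(\lambda)$. There are $c_\lambda<y_1<y_2<r_\lambda$ and $\eta>0$ with the following property. If $k\ge1$, and $|E_n(y_1)-\lambda|\le\eta$ and $e_n([y_1,y_2])\le\omega_\nu$ for $k\le n<k+i$, then

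$$\Pr(\xi_k\ge y_2,\ \xi_{k+i}<y_1)\le i\,e^{-H/\nu}.$$

*Proof.* *The potential.* Write $T=T_\lambda$. For $x\in[c_\lambda,r_\lambda]$ and $z=(1-t)x+tT(x)$, set

$$u(t,z)=\int_x^{r_\lambda}(x'-T(x'))\,dx'+\frac t2\,(x-T(x))^2.$$

Then $\partial_zu=-v$ and $\partial_tu=-v^2/2$. Extend $u$ by $H_+(\lambda)$ on the left and by $0$ on the right. The extension is a $C^1$ solution of $\partial_tu+\frac12(\partial_zu)^2=0$. Integrating along a straight segment gives, for all $x$ and $z$,

$$u(t,z)\le u(0,x)+\frac{(z-x)^2}{2t}.\tag{6}$$

Choose $\theta\in(0,1)$ and $0<u_1<u_2<H_+(\lambda)$ with $\theta(u_2-u_1)>H$. The region $\{u_1/2\le u\le u_2\}$ lies over a compact interval $I\subset(c_\lambda,r_\lambda)$, and $v\ge v_0>0$ there. Choose $y_1,y_2$ so that Lemma 8 applies to $I$ and $[y_1,y_2]$. Take $\eta$ from that lemma with $\varepsilon=(1-\theta)v_0/4$.

*The test function.* Let $V=\chi(u)e^{\theta u/\nu}$, where $\chi$ is smooth and increases from $0$ to $1$ on $[u_1/2,u_1]$. Put $B=e^{\theta u_1/\nu}$. The backward generator $\mathcal L=-\partial_t+\bar b\,\partial_z+\frac\nu2\partial_z^2$ satisfies

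$$e^{-\theta u/\nu}\mathcal Le^{\theta u/\nu}=\frac\theta\nu\Big(\frac{1+\theta}2v^2-\bar b\,v\Big)+\frac\theta2\,\partial_z^2u.$$

By Lemma 8, on $\{u\le u_2\}$,

$$\mathcal LV\le q(t)V+\frac{CB}{\sqrt{t(1-t)}},\qquad q(t)=\frac{C}{\sqrt{\nu t(1-t)}}-\frac\gamma\nu.$$

The term containing $B$ collects the derivatives of $\chi$.

Let $\tilde q=q$ on $(0,A\nu)$ and $\tilde q=q_+$ afterward, and put $\Gamma(t)=\exp\int_0^t\tilde q$. We have $\int_0^1q_+\le C$ and $\int_0^{A\nu}q\le C\sqrt A-\gamma A$. Also $\Pr(\tau_n<A\nu)\to0$. So for a large fixed $A$,

$$e^{-\gamma A}\le\Gamma\le C,\qquad\mathbb E\,\Gamma(\tau_n)\le\sqrt{1-\theta}.$$

*One round.* By (6) and $\mathbb Ee^{\theta Z_n^2/2}=(1-\theta)^{-1/2}$,

$$\mathbb E\big[\Gamma(\tau_n)V(\tau_n,\xi_n+\sqrt{\nu\tau_n}Z_n)\mid\xi_n\big]\le e^{\theta u(0,\xi_n)/\nu}\le V(0,\xi_n)+B.$$

Say that round $n$ *escapes* if its backward path meets $\{u\ge u_2\}$. Before that time, $\mathcal L(\Gamma V)\le CB/\sqrt{t(1-t)}$, which is integrable. Optional stopping gives

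$$\mathbb E[V(0,\xi_{n+1});\ \text{no escape}\mid\xi_n]+e^{-\gamma A}e^{\theta u_2/\nu}\Pr(\text{escape}\mid\xi_n)\le V(0,\xi_n)+CB.$$

If $\xi_k\ge y_2$, then $V(0,\xi_k)=0$. Summing up to the first escape bounds its probability within $i$ rounds by $Ci\,e^{-\theta(u_2-u_1)/\nu}$. Reaching a point below $y_1$ requires an escape. ∎

Lemma 9 applies only while the lobe is almost free of exits. In the other rounds, sweeping returns more mass to the tail than can leak out. The next argument combines the two facts.

*Proof of the lower bound.* Fix $0<H<H_+(\lambda)$ and take $y_1,y_2,\eta$ from Lemma 9. Write $N=N(\lambda)$, which we may assume finite.

*Choice of the interval.* Choose $\lambda'<\lambda$ close to $\lambda$, and put $c'=c_{\lambda'}>c_\lambda$. Then choose $x_1>c'$ close to $c'$, and put $x_2=y_2$. We can arrange that

- $E_1(c')<\lambda'$ for small $\nu$, and $\lambda-\lambda'<\eta$;
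- $x_1<y_1$ and $x_2<r_{\lambda'}$;
- $\|f_0\|_\infty(x_1-c_\lambda)<\eta$ and $\|f_0\|_\infty(x_1-c')\le(\lambda-\lambda')/2$.

Let $k\ge2$ be the smallest index such that $E_n(c')\ge\lambda'$ for all $n\in[k,N]$. Since $J_{k-1}(c')<0$, Lemma 7 gives $E_k(c')\le\lambda'+o(1)$. Hence

$$E_N(x_1)-E_k(x_1)\ge(\lambda-\lambda')/2-o(1).\tag{7}$$

For $n\in[k,N]$ we have $J_n\ge G+\lambda'$ on $[x_1,x_2]$, and $G+\lambda'$ has a positive minimum there. So Lemma 6 applies throughout.

Call round $n$ *clean* if $e_n([x_1,x_2])\le\omega_\nu$. Clean rounds in $[k,N)$ satisfy the hypotheses of Lemma 9, because $E_n(c_\lambda)<\lambda$ and $E_n(c')\ge\lambda'$.

*Mass balance.* Put $p_n=\Pr(\xi_n\ge x_1)$ and $p'_n=\Pr(\xi_n\ge x_2)$. Let $\underline p$ be the minimum of $p_n$ over $k\le n\le\min(k+w,N)$. Lemma 6(a), applied to arbitrarily short intervals starting at $x_1$, gives $\underline p\ge p_k-o(1)$.

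For $n\in[k+w,N]$, let $i$ be the last round in $[k,n-w]$ that is not clean, or $i=k$ if there is none. Then

$$p'_n\ge p_i-2\varepsilon_\nu-(n-i)e^{-H/\nu}.\tag{8}$$

If $n-i\le2w$, this follows from Lemma 6(b). Otherwise use Lemma 6(b) from $i$ to $i+w$, Lemma 9 from $i+w$ to $n-w$, and Lemma 6(b) from $n-w$ to $n$.

If round $n$ is not clean, then $p_n\ge p'_n+\omega_\nu$, which absorbs the term $2\varepsilon_\nu$. By induction, $p_i\ge\underline p-(i-k)e^{-H/\nu}$ holds for $i=k$ and for every $i\in[k,N]$ that is not clean. A last use of (8), or of the definition of $\underline p$ if $N<k+w$, gives

$$p_N\ge p_k-o(1)-Ne^{-H/\nu}.$$

Since $p_n=1-E_n(x_1)/g$, comparison with (7) yields $N\ge\gamma e^{H/\nu}$. Let $H\uparrow H_+(\lambda)$. ∎

### A.7 The upper bound and the remaining parts of Theorem 4

**Lemma 10 (Stalled rounds).** Fix $H>0$. Suppose that, along a sequence $\nu\to0$, the indices $n=n_\nu\ge1$ satisfy $\sum_{i=n}^{n+w}A_i\le e^{-H/\nu}$, and that $E_n\to E$ uniformly. Put $J=G+E$.

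(a) On each compact interval where $J\ne0$, the mass of $e_n$ is eventually at most $\omega_\nu$. In particular, $J=0$ on the support of $dE$.

(b) If $\lambda\in\Lambda$ and $H_+(\lambda)<\min(H,H_-(\lambda))$, then $E(c_\lambda)>\lambda$.

*Proof.* (a) By Pinsker's inequality, $\|E_i-E_n\|_\infty\le we^{-H/(2\nu)}$ for $n\le i\le n+w$. If $J>0$ on $[x_1,x_2]$, Lemma 6(b) therefore applies and gives

$$e_n([x_1,x_2])\le\varepsilon_\nu+we^{-H/(2\nu)}\le\omega_\nu.$$

Reflection handles $J<0$.

(b) Suppose that $\lambda_0:=E(c_\lambda)\le\lambda$. We propagate a lower bound on $e_n$ from the right tail toward the left tail, until it exceeds the total mass.

*The limiting potential.* The function $J$ is strictly increasing on $(\alpha,\beta)$, and $dE$ has no atoms. By (a), $E=\lambda_0$ on that interval. Let $(l,r)\supset(\alpha,\beta)$ be the maximal open interval on which $E=\lambda_0$.

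Since $\lambda_0<g$, the endpoint $r$ is finite. Finite endpoints belong to the support of $dE$, so they are zeros of $G+\lambda_0$. It follows that $l\le l_\lambda$ and $\beta\le r\le r_\lambda$. The case $l=-\infty$ occurs only when $\lambda_0=0$.

On $(l,r)$, the function $J$ has at most one zero $c$. Call the components of $\{J\ne0\}\cap(l,r)$ *lobes*. The map $T_{\lambda_0}$ sends each lobe onto itself. By (a), Lemma 8 with parameter $\lambda_0$ holds on every compact subinterval of a lobe, with any fixed tolerance.

Set $U(x)=\int_x^r(x'-T_{\lambda_0}(x'))\,dx'$. Since $T_{\lambda_0}\ge T_\lambda$,

$$\max_{[l_\lambda,r]}U\le H_+(\lambda)<H,\qquad U(l_\lambda)\le H_+(\lambda)-H_-(\lambda)<0.\tag{9}$$

*Costs.* Say that a point $x$, which may depend on $\nu$, has *cost at most $B$* if

$$e_n([x-\nu,x+\nu])\ge e^{-(B+o(1))/\nu}.$$

No point has negative cost. A bounded interval of mass at least $e^{-(B+o(1))/\nu}$ contains a point of cost at most $B$. In particular, every neighborhood of $r$ contains a point of cost zero.

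Relative entropy dominates squared Hellinger distance, so every event $\mathcal A$ satisfies

$$\big|\sqrt{P^n(\mathcal A)}-\sqrt{M^n(\mathcal A)}\big|\le e^{-H/(2\nu)}.$$

Lower bounds with exponent below $H$ therefore transfer between $P^n$ and $M^n$.

*Moving to the left.* Let $\bar v$ exceed the supremum of $|v|$ on $[0,1]\times[l_\lambda,r]$. Let $x$ have cost at most $B$. Fix $\Delta>0$ and $t\in(0,1)$ with $B+\Delta^2/(2t)<H$, and put $z=x-\Delta$. Assume that $[z-2\bar vt,z+2\bar vt]$ lies in a fixed compact subset of a lobe, to the right of $l_\lambda$. Consider the events

$$\mathcal B=\{|\tau-t|\le\nu,\ |X_\tau-z|\le\nu\},\qquad\mathcal A=\mathcal B\cap\{|X_0-x|\le\nu\}.$$

Exiting particles are Brownian under $P^n$. So $P^n(\mathcal A)$, and by transfer $M^n(\mathcal A)$, is at least

$$\exp\big(-(B+\Delta^2/(2t)+o(1))/\nu\big).\tag{10}$$

By Lemma 8, under $M^n(\cdot\mid\mathcal B)$ we have $|X_0-z|\le2\bar vt$ with probability tending to one. Hence, if $M^n(\mathcal B)\ge e^{-(B'+o(1))/\nu}$ with $B'<H$, transferring back to $P^n$ gives a point $x'$ of cost at most $B'$ with $|x'-z|\le2\bar vt$. We use this in two ways.

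*Coarse step.* Take $\Delta=4\eta$ and $t=\eta/(2\bar v)$. Since $\mathcal A\subset\mathcal B$, we obtain $x'\in[x-5\eta,x-3\eta]$ with cost at most $B+16\bar v\eta$.

*Fine step.* Take $\Delta$ small and $t=\Delta^{3/2}$, and suppose that $[z-3\Delta,z+3\Delta]$ lies in a fixed compact subset of a lobe. Put $v_0=v(0,z)$. By Lemma 8, on this interval and up to time $2t$, the backward drift is $v_0+O(\Delta)$, apart from a term whose time integral is $O(\sqrt\nu)$.

To end near $x$ without leaving the interval, the backward path needs a Brownian displacement of at least $\Delta-t(v_0+C\Delta)-o(1)$. To leave the interval it needs one of at least $2\Delta$. Therefore

$$M^n(\mathcal A\mid\mathcal B)\le\exp\Big(-\frac{(\Delta-t(v_0+C\Delta))^2-o(1)}{2t\nu}\Big).$$

Dividing (10) by this bound allows $B'=B+v_0\Delta+C\Delta^2$. Since $x'=x-\Delta+O(\Delta^{3/2})$,

$$B'\le B+U(x')-U(x)+C\Delta^{3/2}.$$

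*Conclusion.* Fix a small $\eta$, and then a much smaller $\Delta$ for the fine steps. Start at a point of cost zero within $\eta$ of $r$, and take one coarse step. Take fine steps until the point is within $\eta$ of $c$, if $c$ exists, and cross $c$ by one coarse step. Continue with fine steps until the point is within $\eta$ of $l_\lambda$.

There are $O(1/\Delta)$ steps, a bound independent of $\nu$. Each visited point $x$ has cost at most $U(x)+O(\eta)+O_\eta(\sqrt\Delta)$. The extra term $\Delta^2/(2t)$ in (10) is $O(\eta)$ or $\sqrt\Delta/2$. By (9), every exponent used stays below $H$, and the last point has negative cost. This is a contradiction. ∎

*Completion of the proof of Theorem 4.* By Proposition 2, $\sum_nA_n\le C/\nu$. For any $H'>H$, some $n\le e^{H'/\nu}$ therefore satisfies the dissipation hypothesis of Lemma 10. Since $e_n\le\mu_0$, every sequence of the functions $E_n$ has a uniformly convergent subsequence.

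For part 1, $\lambda<\lambda^*$ gives $H_+(\lambda)<H_-(\lambda)$. Take $H'>H>H_+(\lambda)$. Every subsequential limit satisfies $E(c_\lambda)>\lambda$, so $N(\lambda)\le e^{H'/\nu}$ for small $\nu$. Together with Appendix A.6, this proves part 1.

For part 2, take $H'>H>H^*$. Lemma 10(b) and its reflection show that the constant value of any limit $E$ on $(\alpha,\beta)$ is $\lambda^*$. As in the proof of that lemma, $E=\lambda^*$ on all of $[l_{\lambda^*},r_{\lambda^*}]$.

On a component of $\{J\ne0\}$ outside this interval, $E$ would be constant, so $J$ would be strictly decreasing. But $J$ vanishes at both ends of such a component, including at $\pm\infty$. So no such component exists, and $E=E^{\lambda^*}$.

The constant sequence $\pi^n=\pi^*$ is an admissible iteration with $A_n=0$. Hence $E^*\to E^{\lambda^*}$ as well, and $N_\varepsilon\le e^{H'/\nu}$ for small $\nu$.

For part 3, the Lipschitz bound on $E_1$ shows that the hypothesis of part 1 holds for all $\lambda<\lambda^*$ near $\lambda^*$. If also $\lambda<\lambda^*-\varepsilon$, then $N_\varepsilon\ge N(\lambda)$ for small $\nu$, because $E^*(c_\lambda)\to\lambda^*$. Let $\lambda\uparrow\lambda^*-\varepsilon$. ∎

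### A.8 Gaussian snapshots (Corollary 5)

*The assumptions.* The function $\log(f_1/f_0)$ is a concave quadratic, and it is positive at $m$ when $1-g>\sigma$. This gives (A1). As $g\to0$, the function $G$ tends to $\Phi((x-m)/\sigma)-\Phi(x)$, which changes sign only at $x_*$. So $\Lambda=(0,g)$ for small $g$, and $c_\lambda\to x_*$ uniformly in $\lambda$.

The transport map is

$$T_\lambda(x)=m+\sigma\,\Phi^{-1}\Big(\frac{\Phi(x)-\lambda}{1-g}\Big).$$

As $\lambda\downarrow0$, we have $l_\lambda\to-\infty$, and $T_\lambda(x)$ increases to a limit of at least $m+\sigma x$. Thus $H_-\to\infty$. Likewise $H_+\to\infty$ as $\lambda\uparrow g$. This gives (A2).

*The areas.* Define $R$ and $R_0$ by $\Phi(-R)=g$ and $\Phi(-R_0)=2g$. Then $R^2\sim2\log(1/g)$ and $R_0=R-O(1/R)$. Let $\lambda=pg$.

For $|x|\le R_0$, the argument of $\Phi^{-1}$ is within a factor two of $\Phi(x)$, and its complement is within a factor two of $1-\Phi(x)$. The Gaussian tail estimate gives

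$$|T_\lambda(x)-m-\sigma x|\le C/(1+|x|).$$

In particular, $[-R_0,R_0]\subset[l_\lambda,r_\lambda]$. The map is defined only for $|x|\le R+O(1/R)$, so the rest of $[l_\lambda,r_\lambda]$ contributes $O(1)$ to the areas. Therefore

$$H_\pm(pg)=\frac{1-\sigma}{2}(R\mp x_*)^2+O(\log R).$$

Hence $H_-(pg)-H_+(pg)=2mR+O(\log R)>0$. It follows that $\lambda^*>pg$ and $H_+(pg)<H^*<H_-(pg)$. Since $p$ can be arbitrarily close to one, this proves the stated asymptotics.

*The first round.* Under $P^0$, the survivors at time $t$ are Gaussian with mean $tm$ and variance $(1-t)^2+t^2\sigma^2+\nu t(1-t)$. For $\nu\le2\sigma$, this variance is at most $(1-t+t\sigma)^2$. For $z\ge x_*$ we have $z-tm\ge z(1-t+t\sigma)$, so

$$F_t(z)\ge(1-g)\Phi(z).$$

Choose $x'>x_*$ with $\Phi(x')<p$. By (4), outside an event of probability $o(1)$, the inequality $\xi_0\ge x'$ implies

$$\Phi(\xi_1)\ge(1-g)\Phi(x')-o(1).$$

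For small $g$, we have $(1-g)\Phi(x')>\Phi(c_\lambda)$ for every $\lambda\in\Lambda$. Thus, for every $\lambda\in\Lambda$,

$$\limsup_{\nu\to0}E_1(c_\lambda)\le g\,\Phi(x')<pg<\lambda^*.$$

Taking $\lambda=pg$ and $\lambda=\lambda^*$ verifies the hypotheses of parts 1 and 3 of Theorem 4. ∎
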